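\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\def\qed{\hfill $\diamond$}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{On the Ergodicity of Adaptive Quantizers with Incommensurable Multipliers: A Critical Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability theory of the adaptive quantizer of Jayant, Goodman and Gersho assumes that the logarithms of the step-size multipliers are commensurable, so that the state space is countable. We study the incommensurable case, for a source consisting of an arbitrary stationary ergodic signal plus independent white Gaussian noise. For multipliers $e^{\eps m_1},\dots,e^{\eps m_N}$ with $N\ge4$, almost every $m$ and small $\eps$, we show that there is a critical signal-to-noise ratio of order $\log(1/\eps)$. Up to the ratio $c\log(1/\eps)$, every signal gives a unique invariant measure, and the average distortion converges almost surely to the same limit from every initial step size. No mixing condition is needed. At a ratio of at most $C\log(1/\eps)$, there is a signal for which the state process is tight but, from almost every initial step size, the average distortion almost surely has no limit. Such a signal also exists for Jayant's three-bit multipliers $0.9,\,0.9,\,1.25,\,1.75$.
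\end{abstract}

\section{Introduction}

Let $\{X_k\}$ be a real-valued stationary source. Fix thresholds $0=t_0<t_1<\dots<t_N=\infty$, numbers $m_1<\dots<m_N$ with $m_1<0<m_N$, and an adaptation rate $\eps>0$. The adaptive quantizer of \cite{Jayant,GG} has step size $e^{S_k}$, where
\begin{equation}\label{rec}
U_k=i\quad\text{if}\quad t_{i-1}\le |X_k|e^{-S_k}<t_i,\qquad\qquad S_{k+1}=S_k+\eps m_{U_k}.
\end{equation}
Its squared error at time $k$ is $d(X_k,S_k)$, with $d(x,s)=(|x|-e^sQ(|x|e^{-s}))^2$. Here $Q\ge0$ is a step function with finitely many steps and $Q(\infty)>0$. We ask whether the averages
\begin{equation}\label{avg}
\frac1n\sum_{k=0}^{n-1}f(X_k,S_k)
\end{equation}
and their expectations converge, and whether the limit depends on $S_0$. We take $f$ in the class $\mathcal F$ of Borel functions for which $|f(x,s)|/(1+x^2+e^{2s})$ is bounded and which, for each $s$, are continuous at $(x,s)$ for almost every $x$. This class contains $d$.

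Y\"uksel \cite{Yuksel} poses these questions for general recursions with stationary input, and approaches them through the tightness condition
\begin{equation}\label{tight}
\lim_{B\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}P(|S_k|\ge B)=0.
\end{equation}
For (\ref{rec}), that paper treats nondeterministic Gaussian sources when the $m_i$ are commensurable. The state then lives on a lattice, as it does in the work of Goodman and Gersho \cite{GG} and of Kieffer and Dunham \cite{KD}. Kieffer \cite{Kieffer} allows uncountable state spaces, with applications to predictive quantizers. Commensurability fails for almost every $m$, and it fails for the multipliers recommended in \cite{Jayant}. Without it, $S_k$ moves on a dense coset, different cosets never communicate, and no branch of (\ref{rec}) contracts. To our knowledge, neither a convergence theorem for general sources with memory nor a counterexample is available in this case.

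We consider sources of the form
\begin{equation}\label{source}
X_k=Y_k+W_k,\qquad k\in\Z,
\end{equation}
where the \emph{signal} $Y$ is stationary and ergodic with $E[Y_0^2]<\infty$, and the noise $W$ is i.i.d.\ standard Gaussian and independent of $Y$. Thus $E[Y_0^2]$ is the signal-to-noise ratio. Condition (\ref{tight}) always holds for such sources. We prove two results.
\begin{itemize}
\item[(i)] Let $N\ge4$ and let $m$ satisfy a Diophantine condition. If $1+E[Y_0^2]\le c\log(1/\eps)$, then (\ref{avg}) converges almost surely, from every initial state, to a limit that does not depend on that state (Theorem \ref{ergodic}).
\item[(ii)] Let $N\ge3$, let $m$ satisfy a Diophantine condition, and let $\eps(m_2-m_1)$ be smaller than the logarithmic widths of the cells. Then there is a signal with $E[Y_0^2]\le C\log(2+1/\eps)$ for which, from almost every initial state, the average distortion almost surely has no limit. Its expectation has no limit either (Theorem \ref{diverge}).
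\end{itemize}
Both Diophantine conditions hold for almost every $m$. So the commensurability hypothesis cannot simply be removed: tightness does not imply convergence, even for a source with smooth positive block densities. For slow adaptation, (i) and (ii) locate the breakdown up to a constant factor.

The closest results that we know concern Markov chains on a torus that jump by $\pm\alpha$ with place-dependent probabilities. Sinai \cite{Sinai} and Conze and Guivarc'h \cite{CG} proved uniqueness theorems for them. For Liouville frequencies, erratic behavior and non-uniqueness were found in \cite{DFS} and \cite{Czudek}. Here the increments are Diophantine, and the failure is caused by the memory of the source. The proof of (i) applies Mineka's coupling \cite{Mineka} on a sequence of scales. The signal in (ii) makes the quantizer correct the errors caused by the noise. Its hierarchical design borrows from the reliable memories of Cirel'son \cite{Cirelson} and G\'acs \cite{Gacs}.

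Section \ref{sec2} proves (i), Section \ref{sec3} proves (ii), and Section \ref{sec4} gives applications. The Diophantine facts that we use are in the Appendix.

\section{Stochastic stability and ergodicity}\label{sec2}

Put $a_i=m_{i+1}-m_i$ and $c_0=\min(|m_1|,m_N)$. Constants $c,C>0$ may change from line to line. They depend only on the thresholds, on $m$, on $Q$ and on a fixed upper bound for $\eps$. For probability measures, $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

\subsection{Tightness and invariant measures}

\begin{lemma}\label{range}
For either choice of sign,
\[\pm S_n\le\max\Big\{\pm S_0-c_0\eps n,\ C+\max_{0\le k<n}\big(\pm\log|X_k|-c_0\eps(n-k)\big)\Big\}.\]
\end{lemma}

\textbf{Proof.} If $k<n$ is the last time with $U_k\ne1$, then $S_k\le\log(|X_k|/t_1)$ and all later increments equal $\eps m_1$. If there is no such time, then $S_n=S_0+n\eps m_1$. For the other sign, use the last time with $U_k\ne N$. \qed

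\medskip
Define the stationary processes
\[Z_n=\sup_{k<n}\big(|\log|X_k||-c_0\eps(n-k)\big),\qquad V_n=\sup_{k\le n}e^{-2c_0\eps(n-k)}X_k^2 .\]
Since $X_0$ has a bounded density and finite variance, $Z_0$ has an exponential upper tail and $V_0$ is integrable. By Lemma \ref{range},
\begin{equation}\label{dom}
|S_n|\le\max\{|S_0|-c_0\eps n,\ C+Z_n\},\qquad e^{2S_n}\le e^{2S_0-2c_0\eps n}+CV_n .
\end{equation}
In particular, (\ref{tight}) holds.

Let $\pi$ be the law of $Y$ on $\R^{\Z}$ and let $\tau$ be the shift. Given $Y=y$, the state is a Markov chain that moves from $s$ to $s+\eps m_i$ at time $k$ with probability
\[p_i(y_k,s)=P\big(t_{i-1}\le|y_k+W_0|e^{-s}<t_i\big)>0 .\]
The $p_i$ are continuous, so $(\tau^kY,S_k)$ is a Feller chain. By an \emph{invariant measure} we mean an invariant probability measure of this chain of the form $\mu(dy,ds)=\pi(dy)\mu_y(ds)$. Letting $n\to\infty$ in (\ref{dom}) shows that $|s|$ has an exponential tail under every invariant measure.

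\subsection{A coupling estimate}

Fix $y$. For a finite time interval $I$, let $q_{I,s}$ be the law of the total increment of the state over $I$, when it starts from $s$. This law is discrete. Put
\[J(I)=\sum_{k\in I}(1+y_k^2),\qquad \omega(I,s,\gamma)=\|q_{I,s}-q_{I,s}*\delta_\gamma\| .\]
The function $\omega$ is even and subadditive in $\gamma$.

The increment over $I$ is a function of $(e^{-s}X_k)_{k\in I}$, and this function does not depend on $s$. These variables are independent, with laws $\mathcal N(y_ke^{-s},e^{-2s})$. The formula for the relative entropy of Gaussian laws therefore gives
\begin{equation}\label{KL}
D_{\rm KL}(q_{I,s}\,\|\,q_{I,s'})\le CJ(I)|s-s'|^2\qquad\text{for }|s-s'|\le1 .
\end{equation}

\begin{lemma}\label{boost}
Split $I$ into consecutive intervals $I_1,\dots,I_M$. Start the chain from $s$, let $s_l$ be its state at the beginning of $I_l$, and put $G=\sum_l(1-\omega(I_l,s_l,\gamma))$. For every integer $K\ge1$,
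\[\omega(I,s,\gamma)\le\frac2K+P(G<K^2)+CK|\gamma|\sqrt{J(I)} .\]
\end{lemma}

\textbf{Proof.} We may assume $0<K|\gamma|\le1$. Let $\zeta_l$ be the increment over $I_l$ and write $q=q_{I_l,s_l}$. Given the past, draw a pair $(\zeta_l,\zeta_l')$ as follows. Put mass $\frac12\min\{q(v),q(v+\gamma)\}$ on each of $(v,v+\gamma)$ and $(v+\gamma,v)$, and put the remaining mass on the diagonal so that both marginals are $q$. Let $\Sigma_l=\gamma^{-1}\sum_{i\le l}(\zeta_i'-\zeta_i)$. Once $\Sigma$ reaches $1$ or $-K$, stop it by taking $\zeta_l'=\zeta_l$ thereafter.

The process $\Sigma$ is a martingale with values in $[-K,1]$. Hence $P(\Sigma_M=-K)\le1/K$, and $(1-\Sigma_M)(K+\Sigma_M)\ge0$ gives $E[\Sigma_M^2]\le K$. If $\Sigma$ is never stopped, its predictable quadratic variation equals $G$. By Markov's inequality,
\[P(\Sigma_M\ne1)\le 2/K+P(G<K^2).\]

Let $s_l'=s+\sum_{i<l}\zeta_i'$. Given the joint past, $\zeta'_l$ has law $q_{I_l,s_l}$, and $|s_l-s_l'|\le K|\gamma|$. By (\ref{KL}), convexity and the chain rule, the law of $(\zeta'_l)_l$ has relative entropy at most $CK^2\gamma^2J(I)$ with respect to the law of $(\zeta_l)_l$. Pinsker's inequality completes the proof, since $\sum\zeta_l'=\gamma+\sum\zeta_l$ when $\Sigma_M=1$. \qed

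\subsection{Absolute continuity of invariant measures}

\begin{assumption}\label{A1}
$N\ge4$, and $a=(a_1,a_2,a_3)$ satisfies $|h\cdot a|\ge c|h|^{-9/4}$ for all $h\in\Z^3\setminus\{0\}$.
\end{assumption}

\begin{theorem}\label{ac}
Under Assumption \ref{A1} there is $c_*>0$, depending only on the thresholds and on $m$, with the following property. If
\begin{equation}\label{snr}
\Pi:=1+E[Y_0^2]\le c_*\log(1/\eps),
\end{equation}
then every invariant measure is equivalent to the product of $\pi$ and Lebesgue measure.
\end{theorem}

\textbf{Proof.} Since $\Pi\ge1$, taking $c_*$ small makes $\eps$ as small as we wish.

(i) \emph{Scales.} Let $\mathcal K_L=\{x\in\R^3:|x|\le L,\ |x\cdot a|\le L^{-3/2}\}$. By Lemma \ref{cover}, we can fix a large $L_0$ such that
\begin{equation}\label{cov}
\Z^3+\tfrac14\mathcal K_L=\R^3\qquad\text{for all }L\ge L_0 .
\end{equation}
Put $n_0=\lceil\eps^{-3/2}\rceil$ and, for $j\ge0$,
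\[\ell_j=j+10,\qquad L_{j+1}=\ell_j^{10}L_j,\qquad K_j=\ell_j^{12},\qquad n_{j+1}=\ell_j^{27}n_j,\qquad B_j=3\log n_{j+1}.\]
Let $\mathcal B_j=\Z^3\cap\mathcal K_{L_j}$ and
\[\mathcal C_j=\{h\in\Z^3:|h|\le L_{j+1},\ |h\cdot a|\le L_j^{-3/2}\}\supset\mathcal B_{j+1}.\]
Every $h\in\mathcal C_j$ is a sum of $2\ell_j^{10}$ elements of $\mathcal B_j$. To see this, cut the segment from $0$ to $h$ into $2\ell_j^{10}$ equal parts, and use (\ref{cov}) to replace each division point by a lattice point.

Call an interval $I$ of length $n_0$ \emph{good} if $J(I)\le4\Pi n_0$. Call an interval $I$ of length $n_{j+1}$ good if $J(I)\le\ell_j^2\Pi n_{j+1}$ and at least $3K_j^2$ of its $\ell_j^{27}$ consecutive parts of length $n_j$ are good. We shall prove that, for good $I$,
\begin{align}
\omega(I,s,\eps h\cdot a)&\le\tfrac12 &&\text{if } |I|=n_j,\ |s|\le B_j,\ h\in\mathcal B_j,\label{ind1}\\
\omega(I,s,\eps h\cdot a)&\le8\ell_j^{-2} &&\text{if } |I|=n_{j+1},\ |s|\le B_{j+1},\ h\in\mathcal C_j.\label{ind2}
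\end{align}
Note that (\ref{ind2}) for $j$ implies (\ref{ind1}) for $j+1$.

(ii) \emph{The first scale.} Let $I$ be good of length $n_0$, let $|s|\le B_0$, and let $\lambda$ be a large constant. Call $k\in I$ exceptional if $|X_k|\notin[1/\lambda,\lambda\sqrt\Pi]$. These events are independent, and their expected number is at most $5n_0/\lambda$. So, with probability at least $1-C\lambda/n_0$, there are at most $10n_0/\lambda$ exceptional times.

Let $\phi$ be the distance to the interval $[-\log\lambda-C',\ \log(\lambda\sqrt\Pi)+C']$, where $C'$ is a large constant. At a non-exceptional time, a state near or beyond an end of this interval is moved inwards. Thus $\phi(S_k)$ does not increase, and it decreases by at least $c_0\eps$ if $\phi(S_k)\ge1$. At an exceptional time it increases by at most $C\eps$. Hence $\phi(S_k)\ge1$ at no more than $B_0/(c_0\eps)+Cn_0/\lambda$ times. Also, $|y_k|>\lambda\sqrt\Pi$ at no more than $4n_0/\lambda^2$ times.

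Fix $\lambda$ large and note that $B_0/\eps=o(n_0)$. With probability at least $1-C/n_0$, at least $n_0/2$ times then satisfy $\phi(S_k)<1$ and $|y_k|\le\lambda\sqrt\Pi$. At these times $\min_ip_i(y_k,S_k)\ge e^{-C\Pi}$.

Apply Lemma \ref{boost} with parts of length one and $\gamma=\eps a_i$, $i\le3$. Each term of $G$ is at least $\min(p_i,p_{i+1})$. On the event above, $G\ge\frac12n_0e^{-C\Pi}\ge1/\eps$ if $c_*$ is small. Moreover, $\eps\sqrt{J(I)}\le C\eps^{1/4}\sqrt{\log(1/\eps)}$. Taking $K$ large and then $\eps$ small gives $\omega(I,s,\eps a_i)\le1/(6L_0)$. By subadditivity, (\ref{ind1}) holds for $j=0$.

(iii) \emph{The inductive step.} Assume (\ref{ind1}) for $j$. Let $I$ be good of length $n_{j+1}$ and let $|s|\le B_{j+1}$. On $I$ we have $|y_k|\le n_{j+1}/2$. So, with probability at least $1-C/n_{j+1}\ge1-1/K_j$, all $k\in I$ satisfy $|\log|X_k||\le2\log n_{j+1}$. For small $\eps$ we have $c_0\eps n_j\ge B_{j+1}$ for every $j$. On this event, Lemma \ref{range} therefore gives $|S_k|\le B_j$ from the end of the first part of $I$ onwards. For $\gamma=\eps h\cdot a$ with $h\in\mathcal B_j$, it follows that $G\ge(3K_j^2-1)/2\ge K_j^2$.

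The last term in Lemma \ref{boost}, multiplied by $K_j$, is at most
\[CK_j^2\,\eps L_j^{-3/2}\,\ell_j\sqrt{\Pi n_{j+1}}\ \le\ C\eps\sqrt{\Pi n_0}\ \ell_j^{39}\prod_{i<j}\ell_i^{-3/2}.\]
For small $\eps$ this is less than one for all $j$. Hence $\omega(I,s,\gamma)\le4/K_j$. Adding $2\ell_j^{10}$ such bounds gives (\ref{ind2}).

(iv) \emph{Good intervals exist.} By the maximal ergodic inequality, the event
\begin{equation}\label{maxi}
J([-n,0))\le2\Pi n\quad\text{for all }n\ge1
\end{equation}
has $\pi$-probability at least $1/2$. Suppose that it occurs. Fix $l$, and for $j\le l$ let $g_j$ be the proportion of good intervals among the parts of $[-n_l,0)$ of length $n_j$. By Markov's inequality, $g_0\ge1/2$ and $g_{j+1}\ge g_j-2\ell_j^{-2}-3\ell_j^{-3}$. These losses sum to less than $1/2$. Hence $g_l>0$, which means that $[-n_l,0)$ is good.

(v) \emph{Absolute continuity.} Let $\mu$ be invariant. Then $\mu_y=\int\delta_s*q_{[-n,0),s}\ \mu_{\tau^{-n}y}(ds)$. For almost every $y$ satisfying (\ref{maxi}), (\ref{ind2}) gives
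\[\sup_{h\in\mathcal C_j}\|\mu_y-\mu_y*\delta_{\eps h\cdot a}\|\le b_j(y):=8\ell_j^{-2}+\mu_{\tau^{-n_{j+1}}y}(|s|>B_{j+1}).\]
The exponential tail of $|s|$ gives $\sum_jb_j(y)<\infty$ almost surely.

If $|t|\le\frac14L_j^{-3/2}$, then (\ref{cov}), applied to the point $ta/|a|^2$, gives $h\in\mathcal C_j$ with $|t-h\cdot a|\le\frac14L_{j+1}^{-3/2}$. Iterating, $t=\sum_{i\ge j}h_i\cdot a$ with $h_i\in\mathcal C_i$. Total variation is weakly lower semicontinuous, so
\[\|\mu_y-\mu_y*\delta_{\eps t}\|\le\sum_{i\ge j}b_i(y).\]
Thus $\mu_y$ is the limit in total variation of its convolutions with narrow uniform densities, and so it is absolutely continuous. This property passes from $y$ to $\tau y$ and has positive probability. By ergodicity it holds almost surely.

(vi) \emph{Positivity.} Let $A_y$ be the set where the density of $\mu_y$ is positive. Since $p_i>0$, the set $A_{\tau^ny}$ contains $A_y+\eps(m_{i_1}+\dots+m_{i_n})$ up to a null set, for all $i_1,\dots,i_n$. These sums become dense in every bounded interval as $n\to\infty$. Indeed, some $a_i$ is incommensurable with $m_N-m_1$. A fixed number of steps from $\{m_i,m_{i+1}\}$ gives a fine net modulo $m_N-m_1$, and the remaining steps can be chosen from $\{m_1,m_N\}$.

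By the Lebesgue density theorem, the measure of $[-B,B]\setminus A_{\tau^ny}$ tends to zero for every $B$. Its distribution does not depend on $n$, so it is zero almost surely. \qed

\subsection{Ergodicity and asymptotic mean stationarity}

\begin{theorem}\label{ergodic}
Let the source be given by (\ref{source}), and let Assumption \ref{A1} and (\ref{snr}) hold. Then there is exactly one invariant measure. Let $\bar P$ be the corresponding law of $(X_0,S_0)$, which has a density.
\begin{itemize}
\item[(i)] For every initial state and every $f\in\mathcal F$, the averages (\ref{avg}) converge to $\int f\,d\bar P$, almost surely and in $L_1$.
\item[(ii)] If $S_0$ has a density and is independent of $(Y,W)$, then $(X_k,S_k)$ is ergodic and asymptotically mean stationary in the sense of \cite{GK}.
\end{itemize}
\end{theorem}

\textbf{Proof.} If $\mu\ne\mu'$ are invariant, so are the positive and negative parts of $\mu-\mu'$. Their $y$-marginals are multiples of $\pi$, by ergodicity. Normalizing them gives two mutually singular invariant measures, contrary to Theorem \ref{ac}.

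For existence and (i) we follow Breiman \cite{Breiman}. By (\ref{dom}) and the ergodic theorem, the empirical measures of $(\tau^kY,S_k)$ are almost surely tight, and their $y$-marginals converge to $\pi$. Let $\mathbb P$ be the transition operator. For bounded continuous $g$, the averages of $g-\mathbb Pg$ along the chain tend to zero by the martingale law of large numbers. Using a countable determining family of such $g$ and the Feller property, we see that every limit point is invariant. So an invariant $\mu$ exists, and the empirical measures converge to it.

By the martingale law again, the empirical measures of $(\tau^kY,S_k,W_k)$ converge to $\mu\otimes\mathcal N(0,1)$. Those of $(X_k,S_k)$ therefore converge to $\bar P$. Every $f\in\mathcal F$ is continuous $\bar P$-almost everywhere. By (\ref{dom}), $|f(X_k,S_k)|$ is at most a constant times the stationary integrable process $1+V_k$. Truncation now gives (i).

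By uniqueness, the stationary chain $(\tau^kY,S_k,W_k)$ is ergodic. In (ii), the law of this chain is absolutely continuous with respect to its stationary law, by Theorem \ref{ac}. This is the type of condition used in \cite{Yuksel}. Birkhoff's theorem then gives almost sure convergence to a constant for the averages of every bounded measurable function of the path, which proves (ii). \qed

\begin{remark}\rm
From a fixed initial state, $S_k$ stays in a countable set, which is $\bar P$-null. So (i) needs a continuity condition on $f$, and (ii) fails for deterministic $S_0$.
\end{remark}

\section{Tightness without convergence}\label{sec3}

\begin{assumption}\label{A2}
$N\ge3$ and:
\begin{itemize}
\item[(i)] for some $\kappa$, $|\sum_{i=1}^{N-1}h_ia_i|\ge c|h|^{-\kappa}$ for all $h\in\Z^{N-1}\setminus\{0\}$;
\item[(ii)] $\eps_1>0$ satisfies $\eps_1a_1<\log(t_i/t_{i-1})$ for $2\le i\le N-1$.
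\end{itemize}
\end{assumption}

\begin{theorem}\label{diverge}
Under Assumption \ref{A2} there is $C_*$ such that, for every $\eps\in(0,\eps_1]$, some stationary ergodic signal with
\[E[Y_0^2]\le C_*\log(2+1/\eps)\]
has the following property. For the source (\ref{source}) and Lebesgue-almost every initial state, the averages (\ref{avg}) almost surely fail to converge, and their expectations fail to converge. This holds both for $f=d$ and for $f(x,s)=\arctan s$.
\end{theorem}

The proof occupies this section. The signal holds the state close to one of two parallel reference trajectories. Occasionally it becomes very strong, so that the noise is negligible, and it then undoes the errors that have accumulated. The first correction at each new level sends a typical state to the other trajectory.

We rescale $m$ and $\eps$ so that $a_1=1$, and we take $\kappa\ge N$ to be an integer.

\subsection{Programming the quantizer}

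Along with the signal we construct reference symbols $u_k$ and a reference state $r_k$, with $r_{k+1}=r_k+\eps m_{u_k}$. Neither depends on the noise. The \emph{offset} $e_k=(S_k-r_k)/\eps$ changes by $m_{U_k}-m_{u_k}$ at time $k$. So its change over $n$ steps belongs, modulo $1$, to
\[\Gamma_n=\Big\{\sum_{i=2}^{N-1}z_ia_i \bmod 1:\ z_i\in\Z,\ |z_i|\le n\Big\}\subset\R/\Z .\]

\emph{Steering towards $h$.} If $r_k<h$, put $u_k=N$ and $Y_k=C_1e^{r_k}$. Otherwise put $u_k=1$ and $Y_k=0$. Repeated steering brings $r$ into $H(h)=[h+\eps m_1,h+\eps m_N)$ and keeps it there. Call the step \emph{noisy} if $|W_k|>c_1e^{r_k}$. We fix $c_1$ small and $C_1$ large. Then, if $|e_k|\le2$ and the step is not noisy, $U_k=u_k$ and $|X_k|e^{-S_k}$ lies in the last or the first step of $Q$, respectively. In particular the offset does not change.

\emph{The comparison $(i,\theta,u)$,} where $u\in\{i,i+1\}$. Put $Y_k=t_ie^{r_k+\eps\theta}$ and $u_k=u$. Say that the comparison has \emph{accuracy} $\eta$ if $|X_k|=Y_ke^{\eps\xi}$ with $|\xi|\le\eta$. Let $\eta$ be small and $|e_k-\theta|\le1+\eta$. By Assumption \ref{A2}(ii),
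\[U_k=i+1\ \text{ if } e_k\le\theta+\xi,\qquad U_k=i\ \text{ otherwise}.\]
For $i=1$ this requires only $e_k\ge\theta-1-\eta$.

Assume that all comparisons have accuracy $\eta$, and call $[\theta-\eta,\theta+1+\eta]$ the \emph{window} $\theta$. Comparisons with $i=1$ leave the offset unchanged modulo $1$, and they have two uses.
\begin{itemize}
\item For $\theta\le\theta'\le\theta+1$, the comparison $(1,\theta',1)$ maps window $\theta$ into window $\theta'$, and $(1,\theta',2)$ maps it into window $\theta'-1$.
\item Repeating $(1,\theta+1,2)$ $n$ times maps $[\theta-\eta,\theta+1+n+\eta]$ into window $\theta$.
\end{itemize}
We call window $-\frac14$ the standard window.

\begin{lemma}\label{gate}
Let $A\subset\R/\Z$ be a proper arc and let $\gamma=\pm a_i$ with $2\le i\le N-1$. There is a sequence of at most $C$ comparisons and steering steps, called a \emph{gate}, that preserves the condition $r\in H(h)$ and has the following effect. Suppose that the offset starts in the standard window, that the comparisons have accuracy $\eta$, and that no steering step is noisy. Then the offset ends in the standard window, and modulo $1$ it is either shifted by $\gamma$ or left fixed. If it starts more than $\eta$ from the ends of $A$, it is shifted exactly when it lies in $A$.
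\end{lemma}

\textbf{Proof.} Write an arc as $[\theta,\theta+\lambda]$ with $-1\le\theta<0$ and $0<\lambda<1$, and move to window $\theta$. The comparison $(i,\theta+\lambda,i)$ adds $a_i$ on the arc and fixes its complement. The comparison $(i,\theta+\lambda,i+1)$ fixes the arc and subtracts $a_i$ on its complement. So both signs are available. Afterwards the offset lies in a known bounded interval, and boundedly many comparisons with $i=1$ return it to the standard window. The reference state has moved by $O(\eps)$, so boundedly many steering steps return it to $H(h)$. \qed

\subsection{Construction of the signal}

We choose constants $D$, $C_0$ and $T_*$, in this order and independently of $\eps$. All statements below hold once $T_*$ is large, and the constants $c,C$ do not depend on $T_*$. Put
\[T_0=\max\{T_*,\lceil\eps^{-4}\rceil\},\qquad e^{2h_0}=C_0\log T_0 .\]
Here $C_0$ is so large that a steering step with $r_k\ge h_0+\eps m_1$ is noisy with probability at most $T_0^{-10D^2}$. A \emph{$0$-block} consists of $T_0$ steering steps towards $h_0$.

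Suppose that $(j-1)$-blocks have been defined and have length $T=T_{j-1}$. Put
\[\rho_j=T^{-5\kappa},\qquad \nu_j=T^{11\kappa^2},\qquad \rho_j'=\frac{\rho_j}{\nu_j},\qquad \eta_j=\frac{\rho_j'}{3\nu_j},\qquad e^{h_j}=\frac{T^3}{\eta_j}.\]
Let $(\sigma_j,\sigma_j')=(0,\frac12)$ for even $j$ and $(\sigma_j,\sigma_j')=(\frac12,0)$ for odd $j$. The set $F_j=\{0,\frac12\}+\Gamma_{T^2}$ has at most $T^{2\kappa}$ points. By Assumption \ref{A2}(i), they are more than $30\rho_j$ apart. For $e\in\R/\Z$, let $n_j^*(e)$ be the least $n\ge0$ such that $e+na_2$ is within $\rho_j/2$ of $\sigma_j$ or within $\rho_j'/2$ of $\sigma_j'$. By Lemma \ref{orbit}, $n_j^*(e)<\nu_j$.

A \emph{$j$-block} starts and ends with $r\in H(h_j)$, and has five stages.
\begin{itemize}
\item[(a)] Take $T$ steering steps towards $h_{j-1}$.
\item[(b)] Run $T^{D-1}$ consecutive $(j-1)$-blocks.
\item[(c)] For $T$ steps put $Y_k=e^{h_j}$, choosing $u_k$ as in steering towards $h_j-C_2$. Then apply $(1,\frac34,2)$ $\lceil C_3/\eps\rceil$ times, and take $\lceil C_4/\eps\rceil$ steering steps towards $h_j$. The constants $C_2,C_3,C_4$ are chosen large, in this order.
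\item[(d)] List the points $\sigma+\sum z_ia_i$ of $F_j$ with $z\ne0$, in decreasing order of $\sum|z_i|$. For each of them, apply a gate on the arc of radius $10\rho_j$ around it, with a shift that lowers $\sum|z_i|$ by one.
\item[(e)] For $l=1,\dots,\nu_j$ carry out the following round. Remove from $\R/\Z$ the arcs of radii $(1+l/\nu_j)\rho_j$ around $\sigma_j$ and $(1+l/\nu_j)\rho_j'$ around $\sigma_j'$. Apply a gate with shift $a_2$ on each of the two remaining arcs.
\end{itemize}
The gates use $h=h_j$. Since $\eps T\ge T^{3/4}$, the reference state reaches its targets in (a) and (c). There is an integer $b$, depending only on $\kappa$, such that $e^{h_j}\le T^b$ and the stages other than (b) have total length at most $T^b$. Take $D=5b+3$. Then the length $T_j$ of a $j$-block satisfies $T^D\le T_j\le2T^D$, and
\begin{equation}\label{nest}
3\rho_j\le\rho_{j-1}'/2\qquad(j\ge2).
\end{equation}

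The proportion of a $j$-block outside stage (b) is at most $T_{j-1}^{b-D}$, which is summable. Cutting and stacking (see \cite{Shields}) therefore gives a stationary ergodic sequence of instructions, marked with its block structure. Almost surely, time $0$ lies in a $j$-block for all large $j$, and given that it lies in one, its position is uniform.

Modulo $\eps(m_N-m_1)$, the increment of $r$ is determined by the instruction alone. Extend the instruction process by this circle coordinate, uniformly distributed, and pass to an ergodic component. At the start of a $j$-block, let $r$ be the representative of the circle coordinate in $H(h_j)$. These choices are consistent, and they define a stationary ergodic process $(r_k,Y_k)$. It remains ergodic when joined with the independent noise.

We have $0\le Y_k\le Ce^{h_0}$ and $r_k\le h_0+C$ in a $0$-block. The same bounds hold with $h_j$ in stages (a), (c), (d) and (e) of a $j$-block. As $T^{4b}T^{b-D}=T^{-3}$,
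\begin{equation}\label{mom}
E[Y_0^4]+E[e^{4r_0}]\le C(\log T_0)^2 .
\end{equation}
This gives the bound on $E[Y_0^2]$ in Theorem \ref{diverge}.

\subsection{Error correction}

In this subsection the signal is fixed, and probabilities refer to the noise. For $j\ge1$, call a real offset \emph{$j$-locked} if it is within $3\rho_j$ of $\sigma_j$ or within $3\rho_j'$ of $\sigma_j'$. Say that a $j$-block \emph{succeeds} if both of the following hold:
\begin{itemize}
\item its final offset is $j$-locked;
\item if its initial offset $e$ is $j$-locked, then its final offset is $e+na_2$ modulo $1$, for some $0\le n\le n_j^*(e)$.
\end{itemize}
Put $R_j=4D\log T_{j+1}$.

\begin{lemma}\label{success}
A $j$-block that starts with $|S|\le R_j$ fails with probability at most $T_j^{-2D}$.
\end{lemma}

\textbf{Proof.} We use induction on $j$, and write $T=T_{j-1}$. Consider three events.
\begin{itemize}
\item[(E1)] $|\log|X_k||\le3D\log T_j$ throughout the block.
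\item[(E2)] $|W_k|\le T$ throughout the block.
\item[(E3)] For $j=1$: no step in (a) or (b) is noisy. For $j\ge2$: fewer than $3D$ of the $(j-1)$-blocks start with $|S|\le R_{j-1}$ and fail.
\end{itemize}
The complements of (E1) and (E2) have probabilities at most $CT_j^{1-3D}$ and $2T_je^{-T^2/2}$. The complement of (E3) has probability at most $T_1T_0^{-10D^2}$ if $j=1$. If $j\ge2$, it has probability at most $(T^{D-1}T^{-2D})^{3D}$, by the induction hypothesis and the Markov property. The sum is at most $T_j^{-2D}$. Assume now that all three events occur.

By (E1) and Lemma \ref{range}, $|S|\le R_{j-1}$ from the end of (a) onwards. Apply Lemma \ref{range} to $S-h_j$ and $e^{-h_j}X$ during the first $T$ steps of (c). By (E2), these steps end with $|S-h_j|\le C$, and hence with $0\le e\le C_3/\eps$. By (E2) again, all later comparisons have accuracy $\eta_j$, and no later steering step is noisy. So (c) ends in the standard window, and Lemma \ref{gate} applies to all gates in (d) and (e).

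Let $e'$ be the offset at the start of (e). In this stage the offset moves along $e',e'+a_2,\dots$, and it never passes $e'+n_j^*(e')a_2$. Since $n_j^*(e')<\nu_j$, there is a round in which it does not move. It is then within $\eta_j$ of a removed arc. The radii grow by at least $3\eta_j$ per round, so it does not move again. The final offset is therefore $j$-locked.

It remains to show that $e'\equiv e$ modulo $1$ when the initial offset $e$ is $j$-locked. We claim that
\begin{equation}\label{disp}
\text{the change of the offset during (a), (b) and (c) lies in }\Gamma_{T^2}.
\end{equation}
Stages (a) and (c) last at most $3T$ steps in total. If $j=1$, the offset does not change in (b). If $j\ge2$, stage (b) consists of fewer than $3D$ failed blocks and at most $3D$ runs of successful ones. A failed block contributes an element of $\Gamma_T$, and so does the first block of a run. After that first block the offset is $(j-1)$-locked. The rest of the run, however long, therefore contributes $na_2$ with $0\le n<\nu_{j-1}\le T$. The total lies in $\Gamma_{(9D+3)T}$, which proves (\ref{disp}).

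Write $e=\sigma+t$ with $\sigma\in\{0,\frac12\}$ and $|t|\le3\rho_j$. By (\ref{disp}), stage (d) starts at $\sigma+\gamma+t$ for some $\gamma\in\Gamma_{T^2}$. Its gates reduce $\gamma$ to zero, one generator at a time. Hence $e'\equiv e$. \qed

\begin{lemma}\label{track}
Let a $j$-block start with offset $e$ within $3\rho_j$ of $0$ or of $\frac12$. Then the expected proportion of its times with $e_k\ne e$ is at most $T_0^{-2}$.
\end{lemma}

\textbf{Proof.} Let $\beta_j$ be the supremum of this expectation, and write $T=T_{j-1}$. The times outside (b) form a proportion at most $T^{-3}$. The choice of $C_0$ then gives $\beta_1\le3T_0^{-3}$.

Let $j\ge2$. Since $e^{h_{j-1}}\ge(T/2)^{1/D}$, stage (a) has a noisy step with probability at most $T^{-3}$. By (\ref{nest}), $e$ is $(j-1)$-locked and $n_{j-1}^*(e)=0$. So a successful $(j-1)$-block that starts at $e$ also ends at $e$. By Lemma \ref{success}, all $(j-1)$-blocks start at $e$, except with probability at most $T^{-3}+T^{D-1}T^{-2D}$. Thus $\beta_j\le\beta_{j-1}+3T_{j-1}^{-3}$, and the lemma follows by summation. \qed

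\subsection{Divergence of the averages}

\textbf{Proof of Theorem \ref{diverge}.} (i) \emph{The offset alternates.} By the Borel--Cantelli lemma, almost every realization of the signal has the following property for all large $j$. Time $0$ lies in stage (b) of a $j$-block, and this block is followed immediately by $j$ further $j$-blocks. Fix such a realization, and write $T=T_{j-1}$. Consider two conditions on the initial offset $e_0$, modulo $1$:
\begin{itemize}
\item $e_0+\Gamma_{T^2}$ stays more than $11\rho_j$ away from $F_j$;
\item $e_0+\Gamma_{T^2}+na_2$ stays more than $3\rho_j'$ away from $\sigma_j'$, for $0\le n<\nu_j$.
\end{itemize}
They fail on a set of measure at most $22\rho_jT^{4\kappa}+6\rho_j'\nu_jT^{2\kappa}\le28T^{-\kappa}$. So, for almost every $S_0$, both hold for all large $j$.

The argument for (\ref{disp}) applies to the remainder of the $j$-block that contains time $0$, with $T$ extra steps for the incomplete $(j-1)$-block. With probability tending to one, the offset thus reaches stage (d) at $e_0+\gamma$ for some $\gamma\in\Gamma_{T^2}$, and (E2) holds. By the first condition, stage (d) does not move it. Stage (e) then locks it.

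With probability tending to one, the next $j$ blocks all succeed. Each of them then starts at a $j$-locked offset congruent to $e_0+\gamma+na_2$, with $0\le n\le n_j^*(e_0+\gamma)<\nu_j$. By the second condition, this offset is within $3\rho_j$ of $\sigma_j$. Apply Lemma \ref{track} and the martingale law of large numbers to these blocks, and then Fubini's theorem. For almost every $S_0$, the following has probability tending to one as $j\to\infty$:
\begin{equation}\label{alt}
|e_k-\sigma_j|\le3\rho_j\quad\text{for all but a proportion }2T_0^{-2}\text{ of the times }0\le k<jT_j .
\end{equation}

(ii) \emph{Two approximate limits.} Let $f$ be one of the two functions in the theorem, and put $f_\sigma=E[f(X_0,r_0+\eps\sigma)]$. By the ergodic theorem, the averages of $f(X_k,r_k+\eps\sigma)$ converge to $f_\sigma$. We compare them with (\ref{avg}).

Since $X_0$ has a density given $r_0$, dominated convergence gives
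\[E\Big[\sup_{|e-\sigma|\le\rho}|f(X_0,r_0+\eps e)-f(X_0,r_0+\eps\sigma)|\Big]\to0\qquad(\rho\to0).\]
So the times at which the inequality in (\ref{alt}) holds contribute $o(1)$ to the difference. For the other times we use the Cauchy--Schwarz inequality, (\ref{dom}), (\ref{mom}) and $E[V_0^2]\le CE[X_0^4]/\eps$. Their contribution is asymptotically at most
\[CT_0^{-1}\eps^{-1/2}\log T_0\le\delta:=C\eps T_0^{-1/2}.\]
Hence the average (\ref{avg}) at $n=jT_j$ is within $2\delta$ of $f_{\sigma_j}$, with probability tending to one. These averages are bounded in $L_2$, so their expectations are eventually within $3\delta$ of $f_{\sigma_j}$. As $\sigma_j$ alternates, it suffices to show that $|f_0-f_{1/2}|>6\delta$.

(iii) \emph{The two values differ.} With probability at least $1-T_0^{-2}$, time $0$ is a step of a $0$-block and is not noisy. For $f=\arctan s$ this gives $f_{1/2}-f_0\ge c\eps/(1+h_0^2)$. Since $h_0=O(\log\log T_0)$, this exceeds $6\delta$ for large $T_*$.

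For $f=d$, the complementary event contributes at most $C\delta$ to $|f_0-f_{1/2}|$, by the Cauchy--Schwarz inequality. On the event itself, $Q$ is constant over the relevant range, and for $r_0\le s\le r_0+\eps/2$,
\[\partial_sd(X_0,s)=-2Qe^s(|X_0|-Qe^s).\]
This is at most $-cC_1e^{2h_0}$ if $u_0=N$, and at most $Ce^{2h_0}$ if $u_0=1$, where $c$ and $C$ do not depend on $C_1$. The proportion of steps with $u_k=N$ in a $0$-block is $|m_1|/(m_N-m_1)+O(1/T_0)$. As $C_1$ was fixed large, $f_0-f_{1/2}\ge c\eps-C\delta$, which again exceeds $6\delta$ for large $T_*$. \qed

\section{Applications}\label{sec4}

\subsection{The critical signal-to-noise ratio}

Fix the thresholds, $Q$ and $m$. Let ${\rm SNR}_c(\eps)$ be the infimum of $E[Y_0^2]$ over the stationary ergodic signals for which, from some initial state, the average distortion of the source (\ref{source}) fails to converge almost surely.

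\begin{theorem}
Let $N\ge4$. For Lebesgue-almost every $m$ there are $c,C>0$ such that, for all sufficiently small $\eps$,
\[c\log(1/\eps)\le{\rm SNR}_c(\eps)\le C\log(1/\eps).\]
\end{theorem}

\textbf{Proof.} In a bounded subset of $\R^n$, the set of $a$ with $|h\cdot a|<|h|^{-\kappa}$ has measure $O(|h|^{-\kappa-1})$. This is summable over $h\in\Z^n\setminus\{0\}$ if $\kappa>n-1$. So Assumptions \ref{A1} and \ref{A2}(i) hold for almost every $m$. Assumption \ref{A2}(ii) holds for small $\eps_1$. Apply Theorems \ref{ergodic} and \ref{diverge}. \qed

\subsection{Gaussian sources with long memory}

Let $X$ be a stationary ergodic Gaussian source whose spectral measure dominates that of white noise with variance $\sigma^2>0$. Then $X/\sigma$ has the law (\ref{source}) with a Gaussian signal. This signal is ergodic, because its spectral measure has no atoms. Under Assumption \ref{A1}, Theorem \ref{ergodic} therefore applies whenever
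\[E[X_0^2]\le c_*\sigma^2\log(1/\eps).\]
No rate of decay of correlations is needed. Fractional Gaussian noise with Hurst index above $1/2$ is an example.

\subsection{Jayant's three-bit multipliers}

For three-bit differential coding, \cite{Jayant} gives the multipliers $0.9,\,0.9,\,1.25,\,1.75$ on the cells $[0,1)$, $[1,2)$, $[2,3)$, $[3,\infty)$. The resulting adaptation rule is (\ref{rec}) with
\[N=3,\qquad \eps=1,\qquad t_1=2,\qquad t_2=3,\qquad a_1=\log\tfrac{25}{18},\qquad a_2=\log\tfrac75 .\]
The numbers $25/18$ and $7/5$ are multiplicatively independent, so Theorem \ref{baker} gives Assumption \ref{A2}(i). Assumption \ref{A2}(ii) holds because $25/18<3/2$. By Theorem \ref{diverge}, there is a stationary ergodic input of the form (\ref{source}) for which this quantizer, from almost every initial step size, has no long-run average distortion.

\section{Conclusion}

For an adaptive quantizer with incommensurable multipliers, tightness does not decide whether time averages converge. For a stationary ergodic signal in white Gaussian noise, with four or more typical multipliers and slow adaptation, convergence is guaranteed up to a signal-to-noise ratio of order $\log(1/\eps)$, and this order is exact.

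The constants in the two bounds do not match, and Theorem \ref{ergodic} does not cover three multipliers or fast adaptation. The signal in Theorem \ref{diverge} is unbounded and not Gaussian. We do not know whether a nondeterministic Gaussian source can cause divergence.

\appendix
\section{Diophantine estimates}

\begin{lemma}\label{cover}
Under Assumption \ref{A1}, $\Z^3+\frac14\mathcal K_L=\R^3$ for all large $L$.
\end{lemma}

\textbf{Proof.} Let $\lambda_1\le\lambda_2\le\lambda_3$ be the successive minima of $\mathcal K_L$. The assumption gives $\lambda_1L^{-3/2}\ge c(\lambda_1L)^{-9/4}$, so $\lambda_1\ge cL^{-3/13}$. Minkowski's second theorem \cite{Cassels} states that $\lambda_1\lambda_2\lambda_3\,{\rm vol}(\mathcal K_L)\le8$. Since ${\rm vol}(\mathcal K_L)\ge cL^{1/2}$, we get $\lambda_3\le CL^{-1/26}$. Expand any point in three independent lattice vectors of $\lambda_3\mathcal K_L$ and round the coefficients. The error lies in $\frac32\lambda_3\mathcal K_L$. \qed

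\begin{lemma}\label{orbit}
Suppose that ${\rm dist}(q\alpha,\Z)\ge cq^{-\kappa}$ for all $q\ge1$. Then every orbit of the rotation by $\alpha$ enters every closed arc of length $\rho$ within $C\rho^{-\kappa-1}$ steps.
\end{lemma}

\textbf{Proof.} Dirichlet's theorem gives $q\le2/\rho$ with ${\rm dist}(q\alpha,\Z)\le\rho$, and by hypothesis this distance is at least $c\rho^\kappa$. The rotation by $q\alpha$ therefore enters the arc within $C\rho^{-\kappa}$ steps. \qed

\begin{theorem}[\cite{BW}]\label{baker}
If $\alpha_1,\dots,\alpha_n$ are multiplicatively independent positive algebraic numbers, there are $c,\kappa>0$ such that $|\sum_ih_i\log\alpha_i|\ge c|h|^{-\kappa}$ for all $h\in\Z^n\setminus\{0\}$.
\end{theorem}

\end{document}
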